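\documentclass[a4paper,10pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\td}{\theta^{\mathrm{TD}}}
\newcommand{\br}{\theta^{\mathrm{BR}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two Timescale Off-policy Temporal Difference Learning with a Controlled Behaviour Policy: A Sharp Ellipsoid of Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the convergence theorem of Karmakar and Bhatnagar for importance-weighted TDC extends when the behaviour policy is a history-dependent control process. The setting is a finite Markov decision process (MDP) with linear features, bounded rewards, behaviour probabilities bounded away from zero, and step sizes whose ratio decreases to zero. If the TD matrix is nonsingular for every stationary policy in a convex admissible class, the iterates stay bounded, and they find the value function whenever the features can represent it.

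Convergence to the TD solution does not extend. If the parameter and the state frequencies converge and the limiting TD matrix is nonsingular, the limit lies in an explicit ellipsoid. The ellipsoid depends only on second moments, and the TD solution and the Bellman residual minimizer are symmetric about its centre. For positive definite moments and power-law step sizes, each interior point is the almost sure limit in some MDP with those moments. Finally, when the limiting frequencies are invariant for the target policy, the worst-case approximation factor of the limit is exactly $(1+\gamma^2)/(1-\gamma^2)$, where $\gamma$ is the discount factor. For a fixed behaviour policy it is at most $(1-\gamma^2)^{-1/2}$.
\end{abstract}

\section{Introduction}

Off-policy learning algorithms estimate the value of a target policy from a trajectory generated by a different, behaviour, policy. Temporal difference learning with gradient correction (TDC) \cite{sutton,maei} does this with two coupled stochastic approximation recursions. The faster one regresses the Bellman error on the features. The slower one uses this regression to decrease the projected Bellman error.

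Karmakar and Bhatnagar \cite{kb} analysed two timescale recursions whose Markov noise is driven by the iterates and by an additional control process. They deduced that importance-weighted TDC converges to the TD solution, provided its iterates are bounded. The behaviour policy in that application is fixed, so the additional control is absent. An agent that changes its behaviour while it learns supplies exactly such a control. However, the general theorem of \cite{kb} then ceases to apply. Its assumption (A6) requires the faster inclusion to have a singleton attractor, while the equilibrium of the faster TDC recursion in general changes with the behaviour.

In this paper the behaviour may be chosen at each step, using the whole past, from a compact convex class of strictly positive policies. We assume bounded rewards and a monotone ratio of step sizes, and we do not use eligibility traces. If the TD matrix is nonsingular throughout the class, we prove that the iterates are bounded, and that they converge to the value function when it is representable (Theorem~\ref{stab}).

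Our main result describes what is lost when the value function is not representable (Theorem~\ref{main}). Suppose that the parameter and the state frequencies converge, with a nonsingular limiting TD matrix. The limit then belongs to an ellipsoid determined by second moments. When these moments are positive definite, every interior point is attained in some MDP, with power-law step sizes and a deterministic schedule of behaviour policies. Thus no smaller closed set determined by the moments can replace the ellipsoid. As an application we find the exact worst-case approximation factor of such limits when the limiting frequencies are invariant for the target policy (Theorem~\ref{factor}). It has order $(1-\gamma)^{-1}$, against at most $(1-\gamma)^{-1/2}$ for a fixed behaviour. The lower bound needs only four states and two behaviour policies, both arbitrarily close to the target.

The closest later results on TDC that we know of keep the behaviour fixed. Yu \cite{yu} treats mainly constrained algorithms with eligibility traces. Mahadevan et al.\ \cite{mclz} give a stability theorem for unconstrained recursions driven by a Markov chain with a unique stationary distribution. Zhang et al.\ \cite{zyw} allow a slowly changing behaviour, but modify the algorithm with a target network and regularization. In the general theory, Yaji and Bhatnagar \cite{yaji} and Borkar \cite{borkargen} allow faster dynamics without a unique equilibrium. They assume bounded iterates, and describe the slower inclusion through the attractors or invariant measures of the faster dynamics. Our inclusion is explicit, and we also use it to prove boundedness.

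We borrow the occupation measure argument from \cite{borkar,kb} and the scaling argument from \cite{bm}, with a running maximum as in \cite{mclz}. The energy balance in Lemma~\ref{slow} is the cancellation behind the saddle-point and backstepping views of gradient TD \cite{liu,lim}. Scherrer \cite{scherrer} compares the TD solution and the Bellman residual minimizer \cite{baird} as oblique projections. The geometry also has precedents in econometrics. The TD solution is an instrumental variable estimate \cite{bb}, and additional instruments pull such estimates towards least squares \cite{bjb}. Ellipsoidal bounds for matrix-weighted averages appear in \cite{cl}, and the range of over-identified estimates under varying weights is studied in \cite{act}. In our setting a changing behaviour policy creates the additional instruments through the faster iterate.

Section~\ref{sec:def} sets up the problem and states the first two theorems, which are proved in Section~\ref{sec:main}. Section~\ref{sec:relax} shows that nonsingularity for the policies actually used does not ensure boundedness. Section~\ref{sec:app} treats the approximation factor, and Section~\ref{sec:end} concludes.

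\section{Background, Problem Definition, and Assumptions}
\label{sec:def}

\subsection{\textit{Definition and Notation}}

Consider an MDP with finite state space $S$, finite action space $\mathcal U$, kernel $p(s'|s,u)$ and discount factor $\gamma\in(0,1)$. Let $P$, $r$ and $V=(I-\gamma P)^{-1}r$ be the transition matrix, expected reward and value function of the target policy $\pi$. The feature map $\phi:S\to\R^d$ has linearly independent components. Put
\[
\psi=\phi-\gamma P\phi,\qquad \delta_\theta=r-\psi^T\theta ,
\]
so that $\delta_\theta$ is the Bellman error of $\phi^T\theta$.

We write $|\cdot|$ for the Euclidean norm. For a strictly positive distribution $\nu$ on $S$, let $\ip{f}{f'}_\nu=E_\nu[ff']$, with norm $\|\cdot\|_\nu$. Let $\Pi_\nu$ be the orthogonal projection onto the span of the components of $\phi$.

The second moment matrix of the $(2d+1)$-vector $(\phi,\psi,r)$ under $\nu$ is denoted by $G_\nu$. Among its blocks are
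\[
A_\nu=E_\nu[\phi\psi^T],\qquad B_\nu=E_\nu[\phi r],\qquad C_\nu=E_\nu[\phi\phi^T],\qquad H_\nu=E_\nu[\psi\psi^T].
\]
We call $A_\nu$ the \textit{TD matrix}. The mean square projected Bellman error is
\[
J_\nu(\theta)=\|\Pi_\nu\delta_\theta\|_\nu^2=(B_\nu-A_\nu\theta)^TC_\nu^{-1}(B_\nu-A_\nu\theta).
\]
The subscript $\nu$ is dropped when it is clear. If $A$ is nonsingular, so are $C$ and $H$, and we set
\[
\td=A^{-1}B,\qquad \br=H^{-1}E[\psi r],\qquad D=\|\delta_{\br}\|,\qquad \Sigma=A^{-1}CA^{-T}-H^{-1}.
\]
Here $\td$ is the TD solution, and $\br$ minimizes the Bellman residual $\|\delta_\theta\|$. All four quantities depend only on $G$.

\begin{defn}
For a second moment matrix $G$ whose block $A$ is nonsingular, let
\[
\cE(G)=\Big\{\tfrac12(\td+\br)+\tfrac12 D\,\Sigma^{1/2}x:\ x\in\R^d,\ |x|\le1\Big\}.
\]
\end{defn}
Lemma~\ref{ell} shows that $\Sigma$ is positive semidefinite and that $\td,\br\in\cE(G)$.

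\subsection{\textit{Problem Definition}}

Let $X_n$, $U_n$ and $R_n$ be the state, action and reward at time $n$. Let $\mu_n$ be the distribution from which $U_n$ is drawn. Put
\[
\phi_n=\phi(X_n),\qquad \rho_n=\frac{\pi(U_n|X_n)}{\mu_n(U_n)},\qquad \Delta_n=R_n+\gamma\phi_{n+1}^T\theta_n-\phi_n^T\theta_n .
\]
The algorithm is that of \cite[Section 5]{kb}, started from arbitrary deterministic $\theta_0,w_0$:
\begin{equation}\label{tdc}
\begin{split}
\theta_{n+1}&=\theta_n+a(n)\rho_n\big[\Delta_n\phi_n-\gamma\phi_{n+1}\phi_n^Tw_n\big],\\
w_{n+1}&=w_n+b(n)\big[\rho_n\Delta_n-\phi_n^Tw_n\big]\phi_n .
\end{split}
\end{equation}
The following assumptions hold throughout.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item For each $s$, the class $\mathcal M(s)$ is a nonempty compact convex set of strictly positive distributions on $\mathcal U$. There is a filtration $\{\cF_n\}$ for which $X_n$, $U_{n-1}$, $R_{n-1}$ and $\mu_n\in\mathcal M(X_n)$ are $\cF_n$-measurable. Given $\cF_n$, the action $U_n$ has law $\mu_n$. Given $\cF_n$ and $U_n$, the next state and the reward follow the law of the MDP. Rewards are bounded by a constant. The state chain is irreducible under one, and hence every, strictly positive stationary policy.
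\item The sequences $a(n)$, $b(n)$ and $\epsilon(n)=a(n)/b(n)$ are positive and non-increasing, with
\[
\sum_na(n)=\sum_nb(n)=\infty,\qquad \sum_n\big(a(n)^2+b(n)^2\big)<\infty,\qquad \epsilon(n)\to0 .
\]
\end{enumerate}

Call a stationary policy $\mu$ \textit{admissible} if $\mu(\cdot|s)\in\mathcal M(s)$ for all $s$. Let $K$ be the set of stationary distributions of admissible policies. The arrays $q(s,u)=\nu(s)\mu(u|s)$, with $\nu$ any distribution and $\mu$ admissible, form a compact convex set $\mathcal Q$. The set $K$ consists of the state marginals of those $q\in\mathcal Q$ that satisfy
\begin{equation}\label{bal}
\sum_uq(s',u)=\sum_{s,u}q(s,u)p(s'|s,u),\qquad s'\in S.
\end{equation}
Hence $K$ is compact and convex. Its elements are strictly positive, so $C_\nu$ is positive definite uniformly on $K$.

Our constructions use \textit{power-law step sizes}, namely $a(n)=a_0(n+1)^{-\alpha}$ and $b(n)=b_0(n+1)^{-\beta}$ with $a_0,b_0>0$ and $1/2<\beta<\alpha\le1$. Fix any $\tau\in(\beta,\alpha)$. The \textit{cyclic schedule} of stationary policies $\mu^1,\dots,\mu^I$ consists of consecutive cycles. A cycle that starts at time $n$ runs each policy in turn for $\lceil(n+1)^\tau\rceil$ steps.

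\subsection{\textit{A further assumption and the main theorems}}

Only the first theorem needs the following assumption.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\setcounter{enumi}{2}
\item $A_\nu$ is nonsingular for every $\nu\in K$.
\end{enumerate}
Under \textbf{(B3)}, the number $\sigma_\nu=\min_{|e|=1}\|\Pi_\nu(\psi^Te)\|_\nu$ is bounded away from zero on $K$. Define
\begin{align*}
Y_\nu(\delta)&=\{y\in\R^S:\ \Pi_\nu y=\Pi_\nu\delta,\ \ip{y}{\delta-y}_\nu\ge0\},\\
\hat h(\theta)&=\{E_\nu[\psi y]:\ \nu\in K,\ y\in Y_\nu(\delta_\theta)\}.
\end{align*}
The choice $y=\Pi_\nu\delta_\theta$ gives $-\frac12\nabla J_\nu(\theta)$, and the choice $y=\delta_\theta$ gives $-\frac12\nabla\|\delta_\theta\|_\nu^2$.

In the variables $\nu(s)$ and $\nu(s)y(s)$, the first constraint in $Y_\nu$ is linear and the second is convex. They also force $\|y\|_\nu\le\|\delta\|_\nu$. Thus $\hat h$ is a Marchaud map: it has nonempty compact convex values, a closed graph and linear growth.

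\begin{thm}[Stability under any behaviour control]\label{stab}
Under \textbf{(B1)--(B3)}, almost surely $\sup_n(|\theta_n|+|w_n|)<\infty$, and the limit set of $\{\theta_n\}$ is internally chain transitive, in the sense of \cite{bhs}, for
\begin{equation}\label{di}
\dot\theta(t)\in\hat h(\theta(t)).
\end{equation}
Moreover, almost surely, for every $\theta^\circ\in\R^d$,
\begin{equation}\label{bound}
\limsup_n|\theta_n-\theta^\circ|\le\max_{\nu\in K}\frac{\|\delta_{\theta^\circ}\|_\nu}{\sigma_\nu}.
\end{equation}
In particular, if $V=\phi^T\theta^\circ$, then $\theta_n\to\theta^\circ$ a.s.
\end{thm}

By the \textit{state frequencies} we mean $n^{-1}\sum_{m<n}\one\{X_m=s\}$, $s\in S$.

\begin{thm}[The possible limits]\label{main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Assume \textbf{(B1)} and \textbf{(B2)}. Consider the event that $\theta_n$ converges to some $\theta_\infty$ and the state frequencies converge to some $\nu$ with $A_\nu$ nonsingular. Almost surely on this event, $\nu\in K$ and $\theta_\infty\in\cE(G_\nu)$.
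\item Let $\gamma\in(0,1)$ and $d\ge1$. Let $G^*$ be a positive definite matrix of order $2d+1$ whose block $A$ is nonsingular. Then $\cE(G^*)$ has nonempty interior. For every interior point $\theta^*$ there are a finite MDP, a target policy, features and admissible policies $\mu^1,\dots,\mu^I$, satisfying \textbf{(B1)}, with the following property. For all power-law step sizes and all initial conditions, under the cyclic schedule, almost surely $\theta_n\to\theta^*$ and the state frequencies converge to a distribution $\nu$ with $G_\nu=G^*$.
\end{enumerate}
\end{thm}

\begin{rmk}
Part (i) does not assert that $\theta_n$ converges. The MDP in part (ii) depends on $\theta^*$ and need not satisfy \textbf{(B3)}.
\end{rmk}

\section{Main Results}
\label{sec:main}

Below, $L$ denotes a deterministic constant whose value may change. Put
\[
y_n=\phi_n^Tw_n,\qquad \psi_n=\psi(X_n),\qquad g(\theta,w,s)=\phi(s)\big(\delta_\theta(s)-\phi(s)^Tw\big),\qquad g_n=g(\theta_n,w_n,X_n).
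\]
Importance weighting gives $E[\rho_n\Delta_n|\cF_n]=\delta_{\theta_n}(X_n)$ and $E[\gamma\rho_n\phi_{n+1}|\cF_n]=\phi_n-\psi_n$, whatever $\mu_n$ is. Therefore (\ref{tdc}) reads
\begin{equation}\label{sa}
\theta_{n+1}=\theta_n+a(n)\big[\psi_ny_n+g_n+M^{(1)}_{n+1}\big],\qquad
w_{n+1}=w_n+b(n)\big[g_n+M^{(2)}_{n+1}\big],
\end{equation}
with martingale differences $M^{(1)}$ and $M^{(2)}$. Since boundedness is not assumed, we normalize by
\[
N_n=1+\max_{m\le n}(|\theta_m|+|w_m|),\qquad\text{and put}\qquad \kappa=\lim_n 1/N_n\in[0,1].
\]
Every term inside the brackets in (\ref{sa}) has norm at most $LN_n$.

\begin{defn}
Let $c\in\{a,b\}$ and $l\in\{0,1,2\}$. A sequence $\{\xi_n\}$ is \textit{$(c,l)$-negligible} if, for every $T>0$,
\[
N_n^{-l}\max\Big\{\Big|\sum_{m=j}^{n-1}c(m)\xi_m\Big|:\ j\le n,\ \sum_{m=j}^{n-1}c(m)\le T\Big\}\to0\quad\text{as }n\to\infty .
\]
\end{defn}

\begin{lem}\label{neg}
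The sequence $\{\xi_n\}$ is a.s.\ $(c,l)$-negligible in each of these cases:
\begin{enumerate}[label=(\alph*)]
\item $\xi_n=o(N_n^l)$;
\item $|\xi_n|\le LN_n^l$, and $\xi_n$ is the increment from time $n$ to $n+1$ of a martingale, in a filtration to which $\{N_n\}$ is adapted;
\item $\xi_n=v_{n+1}-v_n$ with $|v_n|\le LN_n^l$;
\item $c=a$ and $\xi_n=(v_{n+1}-v_n)/b(n)$ with $|v_n|\le LN_n^l$.
\end{enumerate}
\end{lem}
\begin{proof}
The smallest $j$ allowed in the maximum tends to infinity with $n$. This gives (a).

In (b), the martingale $Z_n=\sum_{m<n}c(m)\xi_m/N_m^l$ is bounded in $L^2$, so it converges a.s. Since $N_m$ is non-decreasing, summation by parts bounds the sum from $j$ to $n-1$ by $2N_n^l\sup_{m\ge j}|Z_m-Z_\infty|$.

In (c) and (d), summation by parts and the monotonicity in \textbf{(B2)} give the bounds $2Lc(j)N_n^l$ and $2L\epsilon(j)N_n^l$ respectively.
\end{proof}

Each argument below uses finitely many martingales. We discard their null sets and fix a sample point.

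Given $n_k\to\infty$, the \textit{$c$-clock} places the index $m\le n_k$ at time $-\sum_{j=m}^{n_k-1}c(j)$. We interpolate $\theta_m/N_{n_k}$ and $w_m/N_{n_k}$ linearly, and view other sequences as step functions. Limits as $k\to\infty$ are taken along subsequences, on bounded intervals of $(-\infty,0]$. They are uniform limits for the interpolated iterates and weak-$*$ limits for bounded step functions. If $\xi_m=O(N_m^l)$ is $(c,l)$-negligible, then $\xi_m/N_{n_k}^l$ has weak-$*$ limit zero.

\begin{lem}\label{occ}
On either clock, every limit $\nu_t(s)$ of $\one\{X_m=s\}$ satisfies $\nu_t\in K$ for a.e.\ $t$.
\end{lem}
\begin{proof}
The arrays $q_m(s,u)=\one\{X_m=s\}\mu_m(u)$ lie in the compact convex set $\mathcal Q$. So does any weak-$*$ limit $q_t$, for a.e.\ $t$. For $q_m$, the difference between the two sides of (\ref{bal}) is
\[
\big[\one\{X_m=s'\}-\one\{X_{m+1}=s'\}\big]+\big[\one\{X_{m+1}=s'\}-\Pr(X_{m+1}=s'|\cF_m)\big].
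\]
This is $(c,0)$-negligible by Lemma~\ref{neg}(b),(c). Hence $q_t$ satisfies (\ref{bal}).
\end{proof}

\begin{lem}[Faster timescale]\label{fast}
If $\kappa=0$, then $\limsup_n|\theta_n|/N_n>0$. In particular, $\{w_n\}$ is bounded whenever $\{\theta_n\}$ is.
\end{lem}
\begin{proof}
Suppose that $N_n\to\infty$ and $\theta_n=o(N_n)$. Let $n_k$ be the times at which $N_n$ increases, so that $|w_{n_k}|/N_{n_k}\to1$. By Lemma~\ref{neg}(a),(b), the sequence
\[
\frac{w_{n+1}-w_n}{b(n)}+\phi_n\phi_n^Tw_n=\phi_n\delta_{\theta_n}(X_n)+M^{(2)}_{n+1}
\]
is $(b,1)$-negligible. On the $b$-clock the paths $w_m/N_{n_k}$ are uniformly Lipschitz and bounded by $1$. By the Arzel\`a--Ascoli theorem and Lemma~\ref{occ}, some limit satisfies $\dot w=-C_{\nu_t}w$ on $(-\infty,0]$, with $\nu_t\in K$ and $|w(t)|\le1=|w(0)|$. This contradicts the uniform positive definiteness of $C_\nu$.
\end{proof}

Let $\hat h_\kappa$ be the map $\hat h$ with $r$ replaced by $\kappa r$.

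\begin{lem}[Slower timescale]\label{slow}
For any $n_k\to\infty$, the paths $\theta_m/N_{n_k}$ on the $a$-clock have limit points. Every limit $\vartheta$ satisfies $|\vartheta|\le1$ and $\dot\vartheta\in\hat h_\kappa(\vartheta)$ a.e.\ on $(-\infty,0]$.
\end{lem}
\begin{proof}
The paths are uniformly Lipschitz and bounded by $1$, so limit points exist. From (\ref{sa}),
\[
g_n=\frac{w_{n+1}-w_n}{b(n)}-M^{(2)}_{n+1},\qquad
w_n^Tg_n=\frac{|w_{n+1}|^2-|w_n|^2}{2b(n)}-w_n^TM^{(2)}_{n+1}+O\big(b(n)N_n^2\big).
\]
By Lemma~\ref{neg} and (\ref{sa}), the three sequences
\begin{equation}\label{three}
\phi_n\big(\delta_{\theta_n}(X_n)-y_n\big),\qquad y_n\big(\delta_{\theta_n}(X_n)-y_n\big),\qquad \frac{\theta_{n+1}-\theta_n}{a(n)}-\psi_ny_n
\end{equation}
are therefore $(a,l)$-negligible, with $l=1,2,1$ respectively.

Pass to a subsequence along which $\one\{X_m=s\}(y_m/N_{n_k})^j$ converges for $j=0,1,2$ and all $s$. Write the limits as $\nu_t(s)$, $\nu_t(s)\bar y_t(s)$ and $v_t(s)$. This defines $\bar y_t$, because $\nu_t\in K$ is strictly positive. The inequality $\one\{X_m=s\}(y_m/N_{n_k}-x)^2\ge0$ passes to the limit for every rational $x$. Thus $v_t(s)\ge\nu_t(s)\bar y_t(s)^2$ for a.e.\ $t$.

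Put $\bar\delta_t=\kappa r-\psi^T\vartheta(t)$. Taking limits in (\ref{three}) gives, for a.e.\ $t$,
\[
E_{\nu_t}[\phi(\bar\delta_t-\bar y_t)]=0,\qquad
\ip{\bar y_t}{\bar\delta_t}_{\nu_t}=\sum_sv_t(s)\ge\|\bar y_t\|_{\nu_t}^2,\qquad
\dot\vartheta(t)=E_{\nu_t}[\psi\bar y_t].
\]
The first two relations say that $\bar y_t\in Y_{\nu_t}(\bar\delta_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stab}]
Let $y\in Y_\nu(\delta)$ and $f\in\R^S$. Since $\Pi(\delta-f)=\Pi(2y-\delta-f)$,
\[
\|\Pi(\delta-f)\|^2\le\|2y-\delta-f\|^2=\|\delta+f\|^2-4\ip yf-4\ip y{\delta-y}.
\]
Consequently
\begin{equation}\label{key}
4\ip yf\le\|\delta+f\|^2-\|\Pi(\delta-f)\|^2 .
\end{equation}

Fix $\theta^\circ$. Write $\delta^\circ=\delta_{\theta^\circ}$, and let $R^\circ$ be the right side of (\ref{bound}). For a limit $\vartheta$ from Lemma~\ref{slow}, put $e=\vartheta-\kappa\theta^\circ$. Apply (\ref{key}) with $\nu=\nu_t$, $y=\bar y_t$, $f=\psi^Te$ and $\delta=\bar\delta_t=\kappa\delta^\circ-f$. For a.e.\ $t$ with $|e|>\kappa R^\circ$, we get
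\[
4|e|\frac{d|e|}{dt}\le\kappa^2\|\delta^\circ\|_\nu^2-\big(2\sigma_\nu|e|-\kappa\|\delta^\circ\|_\nu\big)^2\le-4\sigma_\nu^2|e|\big(|e|-\kappa R^\circ\big).
\]
If $|e(0)|>\kappa R^\circ$, then $|e|$ grows exponentially backwards in time. As $e$ is bounded, we conclude that
\begin{equation}\label{zero}
|\vartheta(0)-\kappa\theta^\circ|\le\kappa R^\circ .
\end{equation}

If $\kappa=0$, Lemma~\ref{fast} provides a limit with $\vartheta(0)\ne0$, contrary to (\ref{zero}). So $\kappa>0$ and the iterates are bounded. Dividing (\ref{zero}) by $\kappa$ gives (\ref{bound}).

Finally, $\vartheta/\kappa$ solves (\ref{di}). Since the end points $n_k$ are arbitrary, every locally uniform limit of time shifts of the interpolated path of $\theta_n$ solves (\ref{di}) on $\R$. By \cite[Theorems 4.1 and 4.3]{bhs}, a bounded uniformly continuous path whose shift limits all solve a Marchaud inclusion has an internally chain transitive limit set.
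\end{proof}

We next identify the equilibria of (\ref{di}) that correspond to a given $\nu$. The lemma is stated in any Euclidean space containing vectors $\phi^1,\dots,\phi^d,\psi^1,\dots,\psi^d,r$ with Gram matrix $G$. We continue to write inner products as expectations.

\begin{lem}\label{ell}
Let $A$ be nonsingular. Then $\Sigma$ is positive semidefinite, and $\theta\in\cE(G)$ if and only if some $y$ satisfies
\begin{equation}\label{eq}
E[\psi y]=0,\qquad E[\phi(\delta_\theta-y)]=0,\qquad \ip y{\delta_\theta-y}\ge0 .
\end{equation}
Both $\td$ and $\br$ belong to $\cE(G)$. If $G$ is positive definite, then $D>0$ and $\Sigma$ is positive definite.
\end{lem}
\begin{proof}
On the orthogonal complement $\psi^\perp$ of the components of $\psi$, define $\Lambda z=A^{-1}E[\phi z]$. The projection of $\phi$ onto $\psi^\perp$ is $\phi-AH^{-1}\psi$. Hence
\[
\Lambda\Lambda^*=A^{-1}(C-AH^{-1}A^T)A^{-T}=\Sigma .
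\]
So $\Lambda$ maps the unit ball of $\psi^\perp$ onto $\{\Sigma^{1/2}x:|x|\le1\}$. Also, $\delta_{\br}\in\psi^\perp$ and $\Lambda\delta_{\br}=\td-\br$.

For $y\in\psi^\perp$ we have $\ip y{\delta_\theta}=\ip y{\delta_{\br}}$. The first and third conditions in (\ref{eq}) therefore mean that
\begin{equation}\label{param}
y=\tfrac12(\delta_{\br}+Dz),\qquad z\in\psi^\perp,\quad \|z\|\le1 .
\end{equation}
The third holds with equality when $\|z\|=1$. The second condition reads
\[
\theta=\td-\Lambda y=\tfrac12(\td+\br)-\tfrac12D\Lambda z .
\]
This proves the equivalence. The choices $y=0$ and $y=\delta_{\br}$ give $\td$ and $\br$. Lastly, $D^2$ and $C-AH^{-1}A^T$ are Schur complements in principal submatrices of $G$, so they are positive definite when $G$ is.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
On the given event, $N_n$ is bounded by Lemma~\ref{fast}. Consider the weighted averages $\sum_{m<n}a(m)\xi_m/\sum_{m<n}a(m)$. They tend to zero for every $(a,l)$-negligible sequence, as one sees by cutting the sum into windows of $a$-length about one. They also tend to zero for $\xi_m=(\theta_{m+1}-\theta_m)/a(m)$. For $\xi_m=\one\{X_m=s\}$ they tend to $\nu(s)$, by summation by parts and the monotonicity of $a(m)$.

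Take a subsequence along which the weighted averages of $q_m$, $\one\{X_m=s\}y_m$ and $\one\{X_m=s\}y_m^2$ converge. As in Lemma~\ref{occ}, the first limit lies in $\mathcal Q$ and satisfies (\ref{bal}), so $\nu\in K$. Write the second limit as $\nu(s)y(s)$. The third is at least $\nu(s)y(s)^2$, by the Cauchy--Schwarz inequality. Averaging the sequences (\ref{three}) now yields (\ref{eq}) with $\theta=\theta_\infty$, and Lemma~\ref{ell} applies.
\end{proof}

For the converse we compute the limit under a cyclic schedule. Its blocks are long on the faster timescale and short on the slower one.

\begin{lem}\label{cyc}
Let $\mu^1,\dots,\mu^I$ be admissible, with stationary distributions $\nu_1,\dots,\nu_I$, and put $\bar\nu=I^{-1}\sum_i\nu_i$. Suppose that $A_{\bar\nu}$ is nonsingular. With power-law step sizes and the cyclic schedule, almost surely the state frequencies converge to $\bar\nu$, and $\theta_n$ converges to the unique minimizer $\hat\theta$ of $\sum_iJ_{\nu_i}$.
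\end{lem}
\begin{proof}
Write $A_i=A_{\nu_i}$, and similarly $B_i$ and $C_i$. Put
\[
Q_i=A_i^TC_i^{-1},\qquad F_i(\theta)=Q_i(B_i-A_i\theta)=-\tfrac12\nabla J_{\nu_i}(\theta).
\]
A vector annihilated by every $A_i$ is annihilated by $A_{\bar\nu}$. Hence $W=I^{-1}\sum_iA_i^TC_i^{-1}A_i$ is positive definite, and $\bar F(\theta):=I^{-1}\sum_iF_i(\theta)=-W(\theta-\hat\theta)$.

For $\zeta=(\theta,w)$ set $f_i(\zeta,s)=\psi(s)\phi(s)^Tw+Q_ig(\theta,w,s)$. Its $\nu_i$-mean is
\[
A_i^Tw+Q_i(B_i-A_i\theta-C_iw)=F_i(\theta).
\]
The transition matrix $P_i$ of $\mu^i$ is irreducible. So there is a function $v_i(\zeta,s)$, affine in $\zeta$, with $f_i-F_i=v_i-P_iv_i$. While $\mu^i$ is in use, with $\zeta_n=(\theta_n,w_n)$,
\begin{align*}
\psi_ny_n-F_i(\theta_n)={}&\big[v_i(\zeta_n,X_n)-v_i(\zeta_{n+1},X_{n+1})\big]-Q_i\frac{w_{n+1}-w_n}{b(n)}\\
&+\big[v_i(\zeta_{n+1},X_{n+1})-v_i(\zeta_n,X_{n+1})\big]\\
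&+\big[v_i(\zeta_n,X_{n+1})-P_iv_i(\zeta_n,X_n)+Q_iM^{(2)}_{n+1}\big].
\end{align*}
The second line is $O(b(n)N_n)$, and the third is a martingale difference bounded by $LN_n$. Both are $(a,1)$-negligible.

Now consider a cycle that starts at time $j$. Its blocks have length $\ell\sim j^\tau=o(j)$, so the step sizes vary by a factor $1+o(1)$ over the cycle. Put $h=a(j)\ell$. Since $\beta<\tau<\alpha$, we have $h\to0$ and $a(j)+\epsilon(j)=o(h)$.

On any part of a block before time $n$, summation by parts bounds the $a$-weighted sum of the first line by $L(a(j)+\epsilon(j))N_n=o(h)N_n$. The values of $h$ for the blocks that meet a window of $a$-length $T$ have a bounded sum. So the first line is also $(a,1)$-negligible.

Finally, $\theta_m$ varies by $O(hN_n)$ over a cycle before time $n$, and the blocks of a cycle have equal lengths. Replacing $F_i(\theta_m)$ by $\bar F(\theta_m)$ therefore changes the weighted sum by $o(h)N_n$ on each complete cycle. The change is $O(h)N_n$ on each of the at most two incomplete cycles in a window.

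Together with (\ref{three}), this shows that $(\theta_{n+1}-\theta_n)/a(n)-\bar F(\theta_n)$ is $(a,1)$-negligible. Every limit $\vartheta$ in Lemma~\ref{slow} thus solves $\dot\vartheta=-W(\vartheta-\kappa\hat\theta)$. Being bounded on $(-\infty,0]$, it equals $\kappa\hat\theta$. Lemma~\ref{fast} excludes $\kappa=0$, and so $\theta_n\to\hat\theta$.

For the frequencies, solve the Poisson equation for $\one\{\cdot=s\}-\nu_i(s)$ in the same way. The sum of these terms up to time $n$ is a martingale with bounded increments, plus $O(1)$ for each block. Both parts are $o(n)$ a.s. The last incomplete cycle also has length $o(n)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
By Lemma~\ref{ell}, $\cE(G^*)$ has nonempty interior. The pairs $(G,\theta)$ with $G$ symmetric positive definite, $A$ nonsingular and $\theta$ interior to $\cE(G)$ form an open set. Choose a closed ball $\mathcal B$ in this set, centred at $(G^*,\theta^*)$. We realize every pair in $\mathcal B$ approximately, and then use a fixed point argument to realize the centre exactly.

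\textit{Step 1: a model on a cube.} Let $(G,\theta)\in\mathcal B$. In the space spanned by vectors with Gram matrix $G$, put
\[
z_0=D^{-1}\Lambda^*\Sigma^{-1}(\td+\br-2\theta).
\]
Then $\|z_0\|<1$, since $\theta$ is an interior point. Adjoin a unit vector $z_1$ orthogonal to this space, and define $y$ by (\ref{param}) with $z=z_0+(1-\|z_0\|^2)^{1/2}z_1$. Then (\ref{eq}) holds, with equality in its third condition.

The Gram matrix of $(\phi,y,\psi,r)$, in this order, is positive definite and continuous in $(G,\theta)$. Let $Z$ be its lower triangular Cholesky factor. On $\Omega=\{-1,1\}^{2d+2}$ with the uniform distribution, define
\[
(\phi,y,\psi,r)(\omega)=Z\omega .
\]
These functions have the same Gram matrix.

Partition $\Omega$ into $I=2^{d+1}$ cells $\Omega_i$ according to the first $d+1$ signs. On each cell $\phi$ and $y$ are constant, and $|\phi|\ge Z_{11}>0$. The function $\delta_\theta-y$ is linear in $\omega$. It is orthogonal to $\phi$ and $y$, and hence to the first $d+1$ signs. Therefore $E[\delta_\theta|\Omega_i]$ is the value of $y$ on $\Omega_i$.

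Consider the quadratic function
\[
J^0(\theta')=I^{-1}\sum_i\big(E[\delta_{\theta'}|\Omega_i]\big)^2 .
\]
Its gradient at $\theta$ is $-2E[\psi y]=0$. It is strictly convex, because $E[\psi^Te|\Omega_i]=0$ for all $i$ implies $Ae=0$. Thus $\theta$ is its unique minimizer.

\textit{Step 2: the MDP.} Add to $\Omega$ the $2d$ states $(j,\pm)$, $1\le j\le d$, with features $\pm Re_j$. Here $e_j$ is the $j$th coordinate vector. The actions are $0,1,\dots,I$, and the target policy always takes action $0$.
\begin{itemize}
\item From $\omega\in\Omega$, action $0$ pays $r(\omega)$ and leads to $(j,\pm)$ with probability
\[
\frac1{2d}\pm\frac{\phi^j(\omega)-\psi^j(\omega)}{2\gamma R}.
\]
We fix $R$ so large that these numbers are positive throughout $\mathcal B$.
\item From an added state, action $0$ pays nothing and leaves the state unchanged.
\item From any state, action $i\ge1$ pays nothing and leads to a uniform point of $\Omega_i$.
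\end{itemize}
Then $\phi-\gamma P\phi$ agrees on $\Omega$ with the function $\psi$ of Step 1.

For $\eta\in(0,1)$, let $\mu^i$ take action $i$ with probability $1-\eta$, and otherwise take a uniformly random action. Let $\mathcal M(s)$ be the convex hull of these distributions. The features are linearly independent and \textbf{(B1)} holds.

The stationary distribution $\nu_i$ is a mixture that gives weight $1-\eta$ to the uniform distribution on $\Omega_i$. Hence $G_{\bar\nu}=G+O(\eta)$, uniformly on $\mathcal B$. Next,
\[
J_{\nu_i}(\theta')=\max_wE_{\nu_i}\big[2\delta_{\theta'}\phi^Tw-(\phi^Tw)^2\big].
\]
As $\phi$ is constant on $\Omega_i$, this is at most $(1-\eta)(E[\delta_{\theta'}|\Omega_i])^2+\eta\max_s\delta_{\theta'}(s)^2$. For a lower bound take $w=E[\delta_{\theta'}|\Omega_i]\,\phi(\omega)/|\phi(\omega)|^2$ with $\omega\in\Omega_i$. The two bounds give
\[
I^{-1}\sum_iJ_{\nu_i}(\theta')=J^0(\theta')+O(\eta)(1+|\theta'|^2),
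\]
uniformly on $\mathcal B$. The coefficients of these two quadratic functions therefore differ by $O(\eta)$. The Hessian of $J^0$ is positive definite uniformly on $\mathcal B$. So for small $\eta$ the left side has a unique minimizer, and it satisfies $\hat\theta=\theta+O(\eta)$.

\textit{Step 3: removing the error.} For small $\eta$, the map $\Xi(G,\theta)=(G_{\bar\nu},\hat\theta)$ is continuous on $\mathcal B$ and moves each point by less than the radius of $\mathcal B$. The map $x\mapsto(G^*,\theta^*)+x-\Xi(x)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $x$, and $\Xi(x)=(G^*,\theta^*)$. Apply Lemma~\ref{cyc} to the MDP built from $x$.
\end{proof}

\section{Discussion on the assumptions: Relaxation of (B3)}
\label{sec:relax}

For a fixed behaviour policy, \cite{kb} requires only the TD matrix of that policy to be nonsingular. One might hope to weaken \textbf{(B3)} accordingly, to the policies that are actually used. The next example shows that this is not possible. It exploits the blow-up of TD solutions near a singular state distribution, which was studied by Kolter \cite{kolter}.

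\begin{prop}
There are a two-state MDP, two behaviour policies with nonsingular TD matrices, and a randomized feedback rule for choosing between them, such that \textbf{(B1)} holds and $\sup_n|\theta_n|=\infty$ a.s.\ for all step sizes satisfying \textbf{(B2)}.
\end{prop}
\begin{proof}
Take $S=\mathcal U=\{1,2\}$, $\phi(s)=s$ and $\gamma=5/6$. Action $u$ leads to state $u$, and the reward in state $s$ is $s$. The target takes action $2$, so $\psi=(-2/3,1/3)$. A distribution with $\nu(2)=(1+x)/2$ has $A_\nu=2x/3$ and $B_\nu=C_\nu\in[1,4]$.

The two policies take action $2$ with probabilities $3/4$ and $1/4$, so their TD matrices are $1/3$ and $-1/3$. Let $\mathcal M(s)$ be their convex hull. At time $n$, choose the first policy with probability $\frac12+x(\theta_n)$, where $x(\theta)=1/(2+2\theta^2)$. Given the history before this choice, $X_{n+1}=2$ with probability $(1+x(\theta_n))/2$.

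Let $A(\theta)$ and $C(\theta)$ correspond to $x=x(\theta)$. The ratio $Q=A/C$ is bounded and Lipschitz. Under the corresponding distribution, $f(\zeta,s)=\psi(s)\phi(s)w+Q(\theta)g(\theta,w,s)$ has mean
\[
F(\theta)=A(\theta)\Big(1-\frac{A(\theta)\theta}{C(\theta)}\Big)\ge\frac{5}{18(1+\theta^2)} .
\]
On the event $\kappa>0$ we have
\begin{align*}
\psi_ny_n-F(\theta_n)={}&\big[f(\zeta_n,X_n)-f(\zeta_{n+1},X_{n+1})\big]-\frac{Q(\theta_{n+1})w_{n+1}-Q(\theta_n)w_n}{b(n)}\\
&+\big[f(\zeta_n,X_{n+1})-F(\theta_n)\big]+Q(\theta_n)M^{(2)}_{n+1}+o(1).
\end{align*}
Each term is $(a,1)$-negligible by Lemma~\ref{neg}. For the third term we use the filtration of the histories before the choice of policy.

By (\ref{three}), on this event $\vartheta/\kappa$ is a bounded solution of $\dot\theta=F(\theta)$ on $(-\infty,0]$. No such solution exists, since $F$ is bounded away from zero on compact sets. Hence $\kappa=0$ a.s., and Lemma~\ref{fast} completes the proof.
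\end{proof}

\section{Application: The approximation error under a changing behaviour policy}
\label{sec:app}

\subsection{\textit{Problem Definition}}

Suppose that the limiting state distribution satisfies $\nu P=\nu$, as it does in on-policy learning. Then $P$ is a contraction for $\|\cdot\|_\nu$, so $e^TA_\nu e\ge(1-\gamma)e^TC_\nu e$ and $A_\nu$ is nonsingular. The TD solution obeys the bound of Tsitsiklis and Van Roy \cite{tvr},
\begin{equation}\label{tvr}
\|V-\phi^T\td\|_\nu\le(1-\gamma^2)^{-1/2}\,\|V-\Pi_\nu V\|_\nu .
\end{equation}
Indeed, $u=V-\phi^T\td$ satisfies $\Pi u=\gamma\Pi Pu$, and (\ref{tvr}) follows from Pythagoras' theorem. With a fixed behaviour policy, TDC inherits this guarantee. We now find the constant that replaces it under control.

\begin{thm}[Exact approximation factor]\label{factor}
Let $\gamma\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item Assume \textbf{(B1)} and \textbf{(B2)}. Almost surely on the event that $\theta_n\to\theta_\infty$ and the state frequencies converge to some $\nu$ with $\nu P=\nu$,
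\begin{equation}\label{new}
\|V-\phi^T\theta_\infty\|_\nu\le\frac{1+\gamma^2}{1-\gamma^2}\,\|V-\Pi_\nu V\|_\nu .
\end{equation}
\item There is an MDP with four states, two actions and two features, in which every strictly positive stationary policy has a $P$-invariant stationary distribution, with the following property. Given $\eta\in(0,1)$ and any constant smaller than $(1+\gamma^2)/(1-\gamma^2)$, there are two strictly positive behaviour policies, each within $\eta$ of the target in total variation at every state, such that under their cyclic schedule, with any power-law step sizes, the event in (i) has probability one and (\ref{new}) fails with the smaller constant.
\end{enumerate}
\end{thm}

For the single point $\br$, the constant in (\ref{new}) follows from Wielandt's inequality on the angle between the images of orthogonal vectors. We show that it holds on the whole ellipsoid.

\subsection{\textit{Proof of the upper bound}}

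\begin{proof}[Proof of Theorem \ref{factor}(i)]
By Theorem~\ref{main}(i) and Lemma~\ref{ell}, some $y$ satisfies (\ref{eq}) with $\theta=\theta_\infty$. Put
\[
T=I-\gamma P,\qquad u=V-\phi^T\theta_\infty,\qquad v=\Pi u,\qquad \delta=\delta_{\theta_\infty}=Tu .
\]
Since $u-v=V-\Pi V$, we may assume $v\ne0$.

By (\ref{eq}), $\Pi(2y-\delta)=\Pi\delta$ and $\|2y-\delta\|\le\|\delta\|$. So there is a linear contraction $O$ that is the identity on the span of the features, preserves its orthogonal complement, and satisfies $O\delta=2y-\delta$. On the complement it can be taken to have rank at most one. Define
\[
z=\tfrac12(I+O^*)Tv,\qquad f=T^*z .
\]
The function $Tv$ is a linear combination of the components of $\psi$. Therefore
\begin{equation}\label{fu}
\ip fu=\ip{Tv}y=0,\qquad \ip fv-\|z\|^2=\tfrac14\big(\|Tv\|^2-\|O^*Tv\|^2\big)\ge0 .
\end{equation}
Since $O^*v=v$, we have $\|z-v\|\le\|Tv-v\|\le\gamma\|v\|$. Also $\|f-z\|\le\gamma\|z\|$. In particular, $z$ and $f$ are nonzero. With $\Gamma=1-\gamma^2$, these two bounds read
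\[
2\ip zv\ge\|z\|^2+\Gamma\|v\|^2,\qquad 2\ip zf\ge\Gamma\|z\|^2+\|f\|^2 .
\]
Multiplying them and using the Cauchy--Schwarz inequality gives the first inequality in
\begin{equation}\label{buz}
\Gamma\big(\|z\|^2+\|v\|\|f\|\big)^2\le4\ip zv\ip zf\le2\|z\|^2\big(\|v\|\|f\|+\ip vf\big).
\end{equation}
The second is Buzano's inequality. It is the Cauchy--Schwarz inequality for $f$ and the reflection $2\ip zv z/\|z\|^2-v$ of $v$.

Let $\chi=\ip vf/(\|v\|\|f\|)$ and $t=\|z\|^2/(\|v\|\|f\|)$. By (\ref{fu}), $0<t\le\chi\le1$. The function $(1+t)^2/t$ decreases on $(0,1]$, so (\ref{buz}) yields
\[
\Gamma\frac{(1+\chi)^2}{\chi}\le\Gamma\frac{(1+t)^2}{t}\le2(1+\chi).
\]
It follows that $\chi\ge(1-\gamma^2)/(1+\gamma^2)$.

Because $f\perp u$, the distance from $v$ to the line spanned by $u$ is at least $\chi\|v\|$. Because $v\perp u-v$, this distance equals $\|v\|\|u-v\|/\|u\|$. Hence $\|u\|\le\|u-v\|/\chi$, which gives (\ref{new}).
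\end{proof}

\subsection{\textit{A four-state example}}

\begin{proof}[Proof of Theorem \ref{factor}(ii)]
The states form two loops $\{(i,1),(i,2)\}$, indexed by $i=\pm1$. The actions are \textit{stay} and \textit{switch}. From $(i,1)$ both actions lead to $(i,2)$, with reward $0$. From $(i,2)$ the reward is $1$, \textit{stay} leads to $(i,1)$, and \textit{switch} leads to $(-i,1)$. The target policy always stays. With $\Gamma=1-\gamma^2$, its value function on each loop is $V=(\gamma,1)/\Gamma$. The features are
\[
\phi(i,1)=(1,-i\gamma)^T,\qquad \phi(i,2)=(\gamma,i)^T .
\]

Every stationary distribution gives equal mass to $(i,1)$ and $(i,2)$, and so is $P$-invariant. It has the form $\nu_x(i,j)=(1+ix)/4$. We have $\psi(i,1)=(\Gamma,-2i\gamma)^T$ and $\psi(i,2)=(0,i(1+\gamma^2))^T$. Hence
\[
A_{\nu_x}=\frac12\begin{pmatrix}\Gamma&-x\gamma\Gamma\\-x\gamma\Gamma&1+3\gamma^2\end{pmatrix},\qquad
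B_{\nu_x}=\frac12\begin{pmatrix}\gamma\\x\end{pmatrix},\qquad
C_{\nu_x}=\frac{1+\gamma^2}{2}\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]

Fix $x\in(0,1)$. Let $\mu^\pm$ take \textit{switch} in loop $i$ with probability $\eta(1\mp ix)/2$, and let $\mathcal M(s)$ be the convex hull of these two policies. Both are strictly positive and within $\eta$ of the target. Their stationary distributions are $\nu_{\pm x}$, whose average is the uniform distribution $\nu_0$.

For $\theta=(\theta^1,\theta^2)$, the sum $J_{\nu_x}(\theta)+J_{\nu_{-x}}(\theta)$ is a positive multiple of
\[
(\gamma-\Gamma\theta^1)^2+x^2(1+\gamma\Gamma\theta^1)^2+\big(x^2\gamma^2\Gamma^2+(1+3\gamma^2)^2\big)(\theta^2)^2 .
\]
By Lemma~\ref{cyc}, almost surely the state frequencies converge to $\nu_0$ and
\begin{equation}\label{limit}
\theta_n\to\theta_\infty=\Big(\frac{\gamma}{1-\gamma^2}\cdot\frac{1-x^2}{1+\gamma^2x^2},\ 0\Big).
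\end{equation}
As $x\uparrow1$ this limit tends to zero, so $\|V-\phi^T\theta_\infty\|_{\nu_0}\to\|V\|_{\nu_0}$.

Under $\nu_0$, the second feature is orthogonal to both $V$ and the first feature. The cosine of the angle between $V$ and the first feature is $2\gamma/(1+\gamma^2)$. Therefore
\[
\|V-\Pi_{\nu_0}V\|_{\nu_0}=\frac{1-\gamma^2}{1+\gamma^2}\,\|V\|_{\nu_0}.
\]
Taking $x$ close enough to $1$ proves the claim.
\end{proof}

\begin{rmk}
The TD solution for $\nu_0$ is (\ref{limit}) with $x=0$. Its error is only $\sqrt{1+\gamma^2}$ times the best possible. Importance-weighted least squares TD converges to it on the same trajectory, because its empirical matrix and vector converge to $A_{\nu_0}$ and $B_{\nu_0}$ by the strong law for martingales. The loss in this example is therefore caused by the algorithm and not by the data.
\end{rmk}

\section{Conclusion}
\label{sec:end}

We examined the TDC application of \cite{kb} in the presence of the control process that the general framework of that paper allows. Under \textbf{(B1)--(B3)}, the iterates are bounded for every behaviour control, and they recover a representable value function, even though the faster dynamics need not have a singleton attractor. The identification of the limit with the TD solution is lost. For convergent runs with limiting state frequencies, the ellipsoid $\cE(G)$ takes its place, and no smaller closed set can do so when $G$ is positive definite. We have not treated eligibility traces, unbounded rewards or a non-monotone ratio of step sizes.

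\end{document}
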